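# Characterizing Dual-Regime Phase-Type Families and Recovering Generic Sources from Age of Incorrect Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a sensor transmits only after the age of incorrect information (AoII) has passed a threshold, the duration of a mismatch has a dual-regime phase-type (DR-PH) distribution. In this paper, we study the inverse problem: given one distribution for each threshold, is there a single finite chain that generates all of them, and can it be recovered? For existence, we give a necessary and sufficient condition for any number of regimes, in discrete and continuous time, with no nondegeneracy assumption. The dominant pole of the classical phase-type characterization is replaced with a set of *corners*, which are the terms of an expansion that no other term dominates in all regimes at once. A corner can be exponentially negligible and still rule out every finite chain. For recovery, we consider an $N$-state source with positive transition probabilities and a geometric channel with preemption. Under a generic rank condition, the exact AoII distributions at one estimation value determine the transition matrix, among $N$-state sources and up to relabeling, if and only if the other states have distinct self-transition probabilities. For generic sources, $N-1$ suitable thresholds suffice and $N-3$ do not.

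## I. Introduction

A monitor that tracks a random process over a costly link has to tolerate some staleness. The age of information [1] measures staleness by the time since the latest delivered sample was taken. The age of incorrect information (AoII) [2] instead measures how long the monitor has been wrong. For a source $X_t$ and its estimate $\hat X_t$, it is

$$\text{AoII}_t=t-\sup\{t'\le t: X_{t'}=\hat X_{t'}\}. \tag{1}$$

In [3], Cosandal, Ulukus and Akar minimize functions of AoII over policies that use one threshold for each estimation value. They introduce the dual-regime absorbing Markov chain (DR-AMC), whose transition matrix changes when the elapsed time reaches a threshold $\tau$, and call its absorption time distribution dual-regime phase-type (DR-PH). A continuous-time version with several regimes is used in [4], and a transition matrix between the regimes is added in [5].

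These works go from the chain to the distributions. In this paper, we go in the opposite direction. For one fixed $\tau$, a DR-PH distribution is an ordinary phase-type (PH) distribution, since a counter can be appended to the phase. The new object is the whole family indexed by $\tau$, which we call the *threshold response*. We ask which responses a DR-AMC can generate, and what a response reveals about the source.

For a single regime, the first question is settled by O'Cinneide [6] and, in discrete time, by the theorems of Berstel and Soittola [7], [8]. Other proofs are given in [9], [10]. The main requirement is a dominant pole. In several variables, the closest results that we know concern polynomial growth. In [11], a sign condition on maximal monomials is proposed for polynomials computed by automata with nonnegative integer weights. In [12], this condition is corrected, by imposing it also after variables are fixed, and is extended to commutative series of polynomial growth. A condition of the same kind describes multigraded Hilbert series in [13]. Our corner condition extends this idea. Recent works on rational arrival processes [14] and multivariate PH classes [15] find obstructions to Markovian representations, but do not characterize when they exist.

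For the second question, it is shown in [16] that pulses of all widths identify a generic bilinear system up to a change of basis. This ambiguity has to be removed before transition probabilities can be read off. We combine the Hankel factorization of [17] with a diagonalization step of the kind used for hidden Markov models [18].

The main contribution of this paper is a complete characterization of the responses of finite multi-regime chains (Theorem 1). To the best of our knowledge, it is new already for two regimes. It allows arbitrary complex and repeated poles, and it contains the single-regime theorems as special cases. For the system of [3], we then show that preemption removes the change of basis. As a result, the AoII at one estimation value determines a generic positive source with a known number of states (Theorem 2), and we find the required number of thresholds to within one (Theorem 3). All results concern exact distributions rather than finite samples.

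## II. System Model

We use the model of [3]. The source is an irreducible discrete-time Markov chain with $N\ge3$ states and transition matrix $Q=\{q_{ii'}\}$, and the monitor holds the last value that it received. A packet is preempted if the source changes state during the slot. Otherwise, it is delivered with probability $\sigma\in(0,1]$.

Fix an estimation value $j$ and let $K=N-1$. Under the threshold $\tau\in\mathbb N=\{0,1,\dots\}$, the sensor is silent in the first $\tau$ slots of a mismatch and transmits in each later slot. Define

$$\beta=\Big\{\frac{q_{ji}}{1-q_{jj}}\Big\}_{i\ne j},\qquad A_1=\{q_{ii'}\}_{i,i'\ne j},\qquad A_2=A_1-\sigma D, \tag{2}$$

where $\beta$ is a row vector and $D$ is the diagonal part of $A_1$. Let $\mathbf 1$ be a column of ones. By [3, Lemma 1], the mismatch duration $T_\tau$ satisfies

$$h(\tau,t):=\mathbb P(T_\tau>\tau+t)=\beta A_1^\tau A_2^t\mathbf 1, \tag{3}$$

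and $\mathbb P(T_\tau>s)=h(s,0)$ for $s\le\tau$.

In steady state, for $t\ge1$,

$$\mathbb P(\hat X=j,\ \text{AoII}=t)=\mathbb P(\hat X=j,\ \text{AoII}=0)\,(1-q_{jj})\,\mathbb P(T_\tau\ge t).$$

Thus, if the estimate $j$ has positive probability, the distribution of AoII given $\hat X=j$ carries the same information as $q_{jj}$ together with the law of $T_\tau$.

Sections III and IV treat general chains, whose matrices need not be related as in (2). We return to (2) in Section V.

## III. Formulation of the Inverse Problem

Let $\mathbb T=\mathbb N$ in discrete time and $\mathbb T=[0,\infty)$ in continuous time. Accordingly, $M^{[t]}$ denotes $M^t$ or $e^{tM}$, and $\partial_r$ denotes the forward difference or the derivative in the $r$th variable.

**Definition 1 (Threshold Response).** An $R$-regime response is a function $h:\mathbb T^R\to[0,1]$, continuously differentiable in continuous time, such that $h(0,\dots,0)=1$, $h\to0$ as $t_R\to\infty$, and the *absorption functions*

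$$g_r(t_1,\dots,t_r)=-\partial_rh(t_1,\dots,t_r,0,\dots,0),\qquad 1\le r\le R,$$

are nonnegative. The response is *phase-type*, or DR-PH when $R=2$, if

$$h(t_1,\dots,t_R)=\beta A_1^{[t_1]}\cdots A_R^{[t_R]}\mathbf 1 \tag{4}$$

for a probability vector $\beta$ and substochastic matrices (sub-generators in continuous time) $A_r$ of some finite size.

Here, $h$ is the probability of no absorption when the regimes are applied for the durations $t_1,\dots,t_R$. In (3), for instance, $g_2(\tau,t)=\mathbb P(T_\tau=\tau+t+1)$.

Call a matrix *admissible* if it is nonnegative in discrete time, or has nonnegative off-diagonal entries in continuous time.

**Definition 2 (Matrix-Exponential and Positive Functions).** The class $\mathcal E$ consists of the functions $u(t)=xM^{[t]}c$ with a real row $x$, matrix $M$ and column $c$. The class $\mathcal P$ consists of those that have such a form with $x,c\ge0$ and $M$ admissible. The classes $\mathcal E_d$ and $\mathcal P_d$ consist of the finite sums of products $u_1(t_1)\cdots u_d(t_d)$ with all factors in $\mathcal E$ and in $\mathcal P$, respectively.

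We first remove the row sum constraints from (4). The proof applies the invariant polytope method of [6] to a nested sequence of cones.

**Lemma 1.** *A response is phase-type if and only if $g_r\in\mathcal P_r$ for every $r$.*

**Proof:** If (4) holds, then $g_r=\beta A_1^{[t_1]}\cdots A_r^{[t_r]}b_r$, where $b_r\ge0$ is the absorption vector of $A_r$. Each entry of $A_i^{[t]}$ is in $\mathcal P$, so $g_r\in\mathcal P_r$.

For the converse, we first show that $h\in\mathcal P_R$. The function $h$ is the tail sum (or tail integral) of $g_R$ in its last variable. Write $g_R$ as a sum of nonzero products. Since $h\le1$, each last factor $xM^{[t]}c$ is summable. After deleting the coordinates in which $xM^{[t]}$ is identically zero, the vector $c'=\sum_tM^tc$ (or $\int_0^\infty e^{tM}c\,dt$) is finite. The tail of this factor is then $xM^{[t]}c'\in\mathcal P$, which gives $h\in\mathcal P_R$.

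Next, represent products by Kronecker products and sums by direct sums. This gives admissible matrices $M_r$ and nonnegative vectors $x,c,d_r$ such that, with $x(t)=xM_1^{[t_1]}\cdots M_R^{[t_R]}$,

$$h(t)=x(t)c,\qquad g_r(t_1,\dots,t_r)=x(t_1,\dots,t_r,0,\dots,0)\,d_r .$$

In discrete time, let $\kappa=1$ and $P_r=M_r$. In continuous time, let $P_r=I+M_r/\kappa$, with $\kappa$ so large that all $P_r\ge0$.

Let $\mathcal L_r$ be the span of the vectors $x(t_1,\dots,t_r,0,\dots,0)$. Then $\mathcal L_rP_r\subseteq\mathcal L_r\subseteq\mathcal L_{r+1}$, and the definition of $g_r$ gives

$$yP_rc=yc-yd_r/\kappa,\qquad y\in\mathcal L_r. \tag{5}$$

The cone $\mathcal C_r=\{y\in\mathcal L_r:y\ge0\}$ is polyhedral, hence finitely generated, and it is invariant under $P_r$. By (5), its face $\mathcal Z_r=\{y\in\mathcal C_r:yc=0\}$ is also invariant. Moreover, $\mathcal Z_r\subseteq\mathcal Z_{r+1}$.

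Let $Y_r$ consist of the generators of $\mathcal C_r$ outside $\mathcal Z_r$, scaled so that $yc=1$. The phases of our chain are the disjoint union of $Y_1,\dots,Y_R$. Choose nonnegative coefficients such that

$$x-\sum_{y\in Y_1}\beta_y\,y\in\mathcal Z_1,\qquad yP_r-\sum_{y'\in Y_r}\tilde A_r(y,y')\,y'\in\mathcal Z_r\quad(y\in Y_1\cup\dots\cup Y_r),$$

and set all other entries of $\beta$ and $\tilde A_r$ to zero. Multiplying by $c$ and using (5) shows that $\beta\mathbf 1=1$ and that $\tilde A_r$ is substochastic. By induction on the number of factors,

$$xP_1^{n_1}\cdots P_r^{n_r}-\sum_y(\beta\tilde A_1^{n_1}\cdots\tilde A_r^{n_r})_y\,y\in\mathcal Z_r,$$

where only phases in $Y_1\cup\dots\cup Y_r$ have nonzero weight. Hence

$$xP_1^{n_1}\cdots P_R^{n_R}c=\beta\tilde A_1^{n_1}\cdots\tilde A_R^{n_R}\mathbf 1.$$

In discrete time, this is (4). In continuous time, averaging over independent Poisson variables $n_r$ with means $\kappa t_r$ gives (4) with $A_r=\kappa(\tilde A_r-I)$. ■

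The first paragraph of the proof remains valid when stochastic matrices are inserted between the regimes, as in [5]. Such matrices therefore do not enlarge the class of responses.

## IV. Characterization of Dual-regime and Multi-regime Responses

A function in $\mathcal E$ can be expanded in the *modes* of Table I, where $k\in\mathbb N$ and $z$ is complex. In discrete time, the only location is $\xi=\infty$, and the expansion holds for all large $t$. At a finite location, the expansion is the Taylor series. A mode is *positive* if its values are positive for all $t>0$.

**Table I.** Modes and their partial order.

| Time and location | Mode | Lies strictly below the mode with primed parameters if | Positive if |
|---|---|---|---|
| Discrete, $\xi=\infty$ | $t^kz^t$, $z\neq0$ | $\lvert z\rvert<\lvert z'\rvert$, or $z=z'$ and $k<k'$ | $z>0$ |
| Continuous, $\xi=\infty$ | $t^ke^{zt}$ | $\operatorname{Re}z<\operatorname{Re}z'$, or $z=z'$ and $k<k'$ | $z$ is real |
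| Continuous, $\xi<\infty$ | $(t-\xi)^k$ | $k>k'$ | $\xi=0$ or $k=0$ |

At a location $\xi=(\xi_1,\dots,\xi_d)$, every $g\in\mathcal E_d$ has a unique expansion

$$g(t)=\sum_\mu\gamma_\mu\,\mu_1(t_1)\cdots\mu_d(t_d), \tag{6}$$

where $\mu_i$ is a mode at $\xi_i$. We call $\mu$ a *term* if $\gamma_\mu\ne0$, and we order terms coordinatewise.

**Definition 3 (Corners).** A corner of $g$ at $\xi$ is a maximal term of (6). We say that $g$ *has positive corners* at $\xi$ if every corner has positive modes and a positive coefficient.

Every term lies below or equals some corner, since only finitely many terms lie above it. A function with no terms has positive corners by convention. In this language, the classical results that we use read as follows.

- **(S)** In discrete time, $u\in\mathcal P$ if and only if $u\in\mathcal E$, $u\ge0$, and for some $p\ge1$ each sequence $t\mapsto u(pt+i)$, $0\le i<p$, has positive corners. The last condition says that each of these sequences is eventually zero or has a unique characteristic root of maximal modulus [7], [8, Ch. 8].
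- **(O)** In continuous time, $u\in\mathcal P$ if and only if $u\in\mathcal E$ has positive corners at every $\xi\in[0,\infty]$. For $u\ne0$, this says that $u>0$ on $(0,\infty)$ and that $u$ has a unique exponent of maximal real part. This is the theorem of [6], applied to a normalized $e^{-\kappa t}u(t)$, together with Lemma 1 for $R=1$.

A *section* of a function is obtained by fixing some of its variables, possibly none.

**Theorem 1 (Characterization).** *An $R$-regime response is phase-type if and only if, for every $r$, we have $g_r\in\mathcal E_r$ and the following holds.*

*i) In discrete time: for every section $g$ of $g_r$, with $d\ge1$ free variables, there is $p\ge1$ such that all the functions $t\mapsto g(pt+i)$, $i\in\{0,\dots,p-1\}^d$, have positive corners.*

*ii) In continuous time: $g_r$ has positive corners at every $\xi\in[0,\infty]^r$.*

The proof rests on the following local statement.

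**Lemma 2.** *A function $g\in\mathcal E_d$ has positive corners at $\xi$ if and only if it is a finite sum of products $\prod_iu_i(t_i)$ in which each $u_i\in\mathcal E$ has positive corners at $\xi_i$. In discrete time, the equality is required only when all $t_i$ are large.*

**Proof:** Such a product has either no terms or a single corner, which is positive. For a sum of such products, take the union of their terms. A maximal element of this union is the corner of every product in which it occurs, so it cannot cancel. These maximal elements are therefore the corners of the sum, and they are positive.

For the converse, we first make (6) finite. If $\xi_i<\infty$, then $g$ solves a real linear differential equation in $t_i$ with constant coefficients, of some order $n_i$. For a mode $\mu_i=(t-\xi_i)^k$ with $k<n_i$, let $\tilde\mu_i\in\mathcal E$ be the solution that equals $(t-\xi_i)^k+O((t-\xi_i)^{n_i})$. If $\xi_i=\infty$, let $\tilde\mu_i=\mu_i$. Then

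$$g=\sum_\nu\operatorname{Re}\Big(\gamma_\nu\prod_i\tilde\nu_i\Big),$$

where the sum runs over the finitely many terms whose Taylor degrees are below the orders $n_i$. Any term above one of these is also in the sum.

For each $\nu$ that is not a corner, choose a corner $\mu$ above it and let $J=\{i:\nu_i\ne\mu_i\}$, which is nonempty. By separating real and imaginary parts, the contribution of $\nu$ becomes a finite sum of products

$$\prod_{i\in J}w_i\ \prod_{i\notin J}\tilde\mu_i ,$$

where $w_i$ is a real multiple of $\operatorname{Re}\tilde\nu_i$ or $\operatorname{Im}\tilde\nu_i$. Since $\mu_i$ is real, every mode of $w_i$ lies strictly below $\mu_i$.

Pair each such product with a share $\epsilon\prod_i\tilde\mu_i$ of its corner, where $\epsilon>0$ is so small that every corner keeps a positive coefficient. Factor out $\epsilon$ by rescaling one of the $w_i$, and use the identity

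$$\prod_{i\in J}\tilde\mu_i+\prod_{i\in J}w_i=2^{1-|J|}\sum_{\substack{\varsigma\in\{\pm1\}^J\\ \prod_i\varsigma_i=1}}\ \prod_{i\in J}(\tilde\mu_i+\varsigma_iw_i). \tag{7}$$

It holds because the product of the signs over any nonempty proper subset of $J$ averages to zero. Each factor $\tilde\mu_i\pm w_i$ has the single corner $\mu_i$ with coefficient one, and so does $\tilde\mu_i$. This gives the required sum. ■

**Proof of Theorem 1:** By Lemma 1, it suffices to show that a nonnegative $g\in\mathcal E_d$ lies in $\mathcal P_d$ if and only if it satisfies the condition in i) or ii). Here we treat discrete time. The proof for continuous time is given in the Appendix.

Let $g\in\mathcal P_d$. Every section of $g$ is again a sum of products of functions in $\mathcal P$. If a sequence $u$ has positive corners, then so does $t\mapsto u(pt+i)$. We may therefore take $p$ to be a common multiple of the periods that (S) gives for the factors. Lemma 2 then gives i).

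For sufficiency, we use induction on $d$, where $\mathcal P_0=[0,\infty)$. By Lemma 2, there is $t_0$ such that, for every residue $i$, the function $g(pt+i)$ is a sum of products $\prod_lu_l(t_l)$ when all $t_l\ge t_0$. The factors have positive corners, so after increasing $t_0$ they are nonnegative from $t_0$ on.

Define $\hat u_l(pt+i_l)=u_l(t)$ for $t\ge t_0$, and $\hat u_l=0$ at all other arguments. This sequence has a rational generating function, so it lies in $\mathcal E$, and hence in $\mathcal P$ by (S). Summing over the residues shows that $g(n)$, multiplied by the indicator of $\{n_1,\dots,n_d\ge pt_0\}$, is in $\mathcal P_d$.

The rest of $\mathbb N^d$ is the disjoint union of the finitely many sets

$$\{n:\ n_l=k,\ \ n_1,\dots,n_{l-1}\ge pt_0\},\qquad 1\le l\le d,\quad 0\le k<pt_0 .$$

On each of them, $g$ agrees with a section, which is in $\mathcal P_{d-1}$ by induction. By (S), the class $\mathcal P$ contains the indicator of a point and is closed under setting finitely many values to zero. Hence each of these pieces of $g$ is in $\mathcal P_d$, and so is $g$. ■

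In continuous time, the proof describes all probability densities in $\mathcal P_d$. Thus, it also characterizes the finite mixtures of random vectors with independent PH components, which form the mPH class of [19].

Any number of corners can occur in the system of Section II. To see this, take pairs $(a_l,b_l)$ with $(1-\sigma)a_l<b_l\le a_l<1$. For each $l$, attach two states to $j$. Each of them stays put with probability $(a_l-b_l)/\sigma$, returns to $j$ with probability $1-a_l$, and otherwise moves to its partner. Then $h(s,t)$ is a mixture of the functions $a_l^sb_l^t$, and an antichain of pairs gives one corner per pair.

For nonnegative spectra, a failure of the corner condition excludes much more than DR-AMCs.

**Corollary 1.** *Let $h(s,t)=\beta A_1^sA_2^t\mathbf 1$ be a discrete-time response, where the entries are real with arbitrary signs and all eigenvalues of $A_1$ and $A_2$ lie in $[0,\infty)$. If $g_2(s,t)=\sum_{l=1}^nu_l(s)v_l(t)$ for arbitrary nonnegative sequences $u_l,v_l$, then $h$ is DR-PH.*

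**Proof:** By Carathéodory's theorem, some linearly independent subset $\mathcal B$ of $\{v_l\}$ generates a cone that contains $g_2(s,\cdot)$ for infinitely many $s$. Extend $\mathcal B$ to a basis of the span of the $v_l$. Each coordinate of $g_2(s,\cdot)$ in this basis has the form $\beta A_1^sc$, so it is eventually positive, eventually negative, or eventually zero. Hence $g_2(s,\cdot)$ lies in the cone of $\mathcal B$ for all large $s$.

For these $s$, replace $u_l(s)$ with the corresponding coordinate if $v_l\in\mathcal B$, and with zero otherwise. The new $u_l$ lie in $\mathcal P$ by (S). The same argument for the columns $g_2(\cdot,t)$, which lie in the cone of the new $u_l$, replaces the $v_l$ with members of $\mathcal P$. Finally, $g_1\in\mathcal P$ by (S), and Lemma 1 applies. ■

## V. Calculation of the Source Parameters

We now return to (2) and assume that all entries of $Q$ are positive. A property is *generic* if, for fixed $N$ and $\sigma$, it holds for all such $Q$ outside a proper algebraic set.

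### A. Calculation of $Q$ and $\sigma$

Define the $K\times K$ matrices

$$H=\{h(s,t)\},\quad H_1=\{h(s+1,t)\},\quad H_2=\{h(s,t+1)\},\qquad 0\le s,t<K.$$

The matrix $H$ is generically nonsingular. Indeed, $\det H$ is a polynomial in $(\beta,A_1)$. For the deterministic cycle, $h(s,t)$ is the indicator of $s+t<K$, so this polynomial is not zero.

> **Algorithm 1: Recovery of the source**
>
> **Input:** $q_{jj}$, $H$, $H_1$, $H_2$.
>
> **Step 1 (diagonalization):** Find an invertible matrix $V$ whose columns are eigenvectors of $E=(H_1-H_2)H^{-1}$.
>
> **Step 2 (scaling):** Set $U=V\operatorname{diag}(V^{-1}h_0)$, where $h_0$ is the first column of $H$.
>
> **Step 3 (chain):** Let $\beta$ be the first row of $U$. Set $A_1=U^{-1}H_1H^{-1}U$ and $\sigma=\operatorname{tr}E/\operatorname{tr}A_1$.
>
> **Step 4 (state $j$):** For $i\ne j$, set $q_{ji}=(1-q_{jj})\beta_i$ and $q_{ij}=1-(A_1\mathbf 1)_i$.

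**Theorem 2 (Identifiability).** *Let $Q$ be positive and $H$ be nonsingular.*

*i) If the probabilities $q_{ii}$, $i\ne j$, are distinct, then $q_{jj}$ and the response determine $(Q,\sigma)$ among all systems with $N$ states, up to a relabeling of the states other than $j$. They are returned by Algorithm 1.*

*ii) Otherwise, a continuum of positive $N$-state sources have the same $q_{jj}$ and the same response for the same $\sigma$.*

**Proof:** i) Let $U$ have the rows $\beta A_1^s$ and let $O$ have the columns $A_2^t\mathbf 1$, for $0\le s,t<K$. Then $H=UO$, $H_1=UA_1O$ and $H_2=UA_2O$. Hence $U$ is invertible, and by (2),

$$H_1H^{-1}=UA_1U^{-1},\qquad E=U(\sigma D)U^{-1}.$$

The eigenvalues $\sigma q_{ii}$ of $E$ are distinct, so $E$ determines the columns of $U$ up to order and scale. The identity $U\mathbf 1=h_0$ fixes the scales, which is Step 2. Steps 3 and 4 follow from (2). The same calculation applies to every $N$-state system with the same input data.

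ii) Let $B$ be the $2\times2$ principal block of $A_1$ on two states with equal self-transition probabilities. For small $\epsilon$, let $x=(I+\epsilon B)^{-1}\mathbf 1$. Let $S$ be block diagonal, equal to $(I+\epsilon B)\operatorname{diag}(x)$ on these two states and to the identity on the others. Then $S\mathbf 1=\mathbf 1$ and $SD=DS$.

The corresponding block of $S^{-1}A_1S$ is $\operatorname{diag}(x)^{-1}B\operatorname{diag}(x)$, so the diagonal part of $S^{-1}A_1S$ is again $D$. Therefore the pair $(\beta S,S^{-1}A_1S)$ has the second-regime matrix $S^{-1}A_2S$, and its response is unchanged. For small $\epsilon$, it defines a positive source through Step 4.

The matrix $U$ of this source is $US$, so different matrices $S$ give different sources. Since $B$ has positive off-diagonal entries, $S$ is a nonconstant continuous function of $\epsilon$. ■

Preemption is essential here. Over a zero-delay erasure channel, we would have $A_2=(1-\sigma)A_1$ and $h(s,t)=(1-\sigma)^t\beta A_1^{s+t}\mathbf 1$. By the Cayley–Hamilton theorem, this response depends on only $2K-1$ functions of the $K^2+K-1$ parameters in $(\beta,A_1)$.

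### B. Number of Thresholds

**Theorem 3.** *Suppose that $q_{jj}$ and the laws of $T_\tau$ for the single estimation value $j$ are observed at finitely many thresholds.*

*i) For generic $Q$, the $N-1$ thresholds $\tau=N-1,\dots,2N-3$ determine $(Q,\sigma)$ among all systems with $N$ states, up to relabeling.*

*ii) Fix any $m$ thresholds with $1\le m\le N-3$. For generic $Q$, the $N$-state sources that give the same observations for the same $\sigma$ contain a manifold of dimension $(N-2)(N-2-m)$.*

**Proof:** i) Generically, the hypotheses of Theorem 2 i) hold, and both $A_1$ and $\{h(s+t,0)\}_{0\le s,t<K}$ are nonsingular. For the last two properties, evaluate the determinants at a positive $\beta$ and a diagonal $A_1$ with distinct nonzero entries.

Let $\sum_{l=0}^K\chi_lz^l$ be the monic characteristic polynomial of $A_1$. Then

$$\sum_{l=0}^K\chi_l\,h(s+l,t)=0,\qquad s,t\ge0. \tag{8}$$

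The law of $T_{2K-1}$ gives $h(s,0)$ for $s\le2K-1$. Hence the equations (8) with $t=0$ and $s<K$ determine the $\chi_l$, for every $N$-state system with these observations. Since $\chi_0\ne0$, the recurrence (8) can be run backward from the observed rows $h(s,\cdot)$, $K\le s\le2K-1$. This gives $H$, $H_1$ and $H_2$, and Algorithm 1 applies.

ii) By the Cayley–Hamilton theorem, the observed laws are determined by the following numbers:

- the $K$ nonleading coefficients of the characteristic polynomial of $A_1$;
- $K-1$ such coefficients for $A_2$, since $\operatorname{tr}A_2=(1-\sigma)\operatorname{tr}A_1$;
- the values $h(s,0)$ for $1\le s<K$;
- the values $h(\tau,t)$ for $1\le t<K$ and each observed $\tau$.

These are $3K-2+m(K-1)$ polynomials in the $K^2+K-1$ free parameters of $(\beta,A_1)$. Outside a proper algebraic set, their Jacobian has its maximal rank, which is locally constant. By the constant rank theorem, the level set through such a point is locally a manifold of dimension at least

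$$K^2+K-1-\big(3K-2+m(K-1)\big)=(K-1)(K-1-m).\qquad ■$$

We do not settle the remaining case of exactly $N-2$ thresholds.

## VI. Numerical Results

In the first example, we show that one-variable tests cannot decide whether a response is DR-PH. For $0.4\le a\le0.5$, let $h=F_1+F_2-F_3$, where

$$F_1=0.8^s\,0.2^t,\qquad F_2=0.45^s\,0.4^t,\qquad F_3=a^s\,0.25^t.$$

This function has the form (3) with $\beta=(1,1,-1)$ and diagonal matrices. Its absorption functions are

$$g_1=\big(0.2F_1+0.55F_2-(1-a)F_3\big)\big|_{t=0},\qquad g_2=0.8F_1+0.6F_2-0.75F_3 .$$

Since $F_3\le0.9^{s+t}\sqrt{F_1F_2}$, both are positive by the inequality of arithmetic and geometric means, so $h$ is a response. By (S), $g_1$ and every row and column of $g_2$ lie in $\mathcal P$, and the law at each threshold is PH.

If $a\le0.45$, then $F_3$ lies below $F_2$, and the two corners are positive. If $a>0.45$, then $F_3$ is a corner with a negative coefficient on every residue class. By Theorem 1, the response is DR-PH if and only if $a\le0.45$. This transition occurs although $F_3/(F_1+F_2)$ is exponentially small in $s+t$ throughout the range. By Corollary 1, no mechanism produces the response for $a>0.45$ if it carries only finitely many states across the threshold, even with arbitrary dynamics within each regime.

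In the second example, time is continuous, and $h$ is the tail integral in $t$ of

$$g_2(s,t)=\tfrac12e^{-2s-t}\,(s^2-st+t^2+s^2t^2).$$

Then $h(0,0)=1$ and $g_1(s)=\frac12e^{-2s}(6s^2-8s+5)>0$. Each regime has one pole, $g_2$ is positive away from the origin, and its only corner at $(\infty,\infty)$ is positive. However, $st$ is a corner at $(0,0)$ with a negative coefficient, so the response is not DR-PH.

In the third example, we apply Algorithm 1 to the three-state source of [3],

$$Q=\begin{bmatrix}0.7&0.2&0.1\\0.3&0.6&0.1\\0.2&0.3&0.5\end{bmatrix},$$

with $\sigma=0.8$ and $j=2$. The inputs are $q_{22}=0.6$ and

$$H=\begin{bmatrix}1&0.255\\0.775&0.198\end{bmatrix},\quad H_1=\begin{bmatrix}0.775&0.198\\0.6&0.15345\end{bmatrix},\quad H_2=\begin{bmatrix}0.255&0.0672\\0.198&0.05217\end{bmatrix}.$$

The algorithm gives

$$E=\begin{bmatrix}4.24&-4.8\\2.944&-3.28\end{bmatrix},\quad U=\begin{bmatrix}0.75&0.25\\0.575&0.2\end{bmatrix},\quad A_1=\begin{bmatrix}0.7&0.1\\0.2&0.5\end{bmatrix},$$

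and $\sigma=0.96/1.2=0.8$, so the system is recovered exactly. Here $\det H=3.75\times10^{-4}$, which indicates that estimation from samples would need accurate histograms.

## Appendix

We prove Theorem 1 in continuous time. Necessity follows from (O) and Lemma 2. For sufficiency, Lemma 2 gives a separate decomposition at each location. The next lemma joins these decompositions exactly, one variable at a time.

**Lemma 3.** *Let $\mathcal C$ be a cone in a real vector space. Suppose that, for every $\xi\in[0,\infty]$, a function $g$ on $[0,\infty)$ has a finite representation $g(t)=\sum_lu_l(t)f_l$ with $f_l\in\mathcal C$, in which each $u_l\in\mathcal E$ has positive corners at $\xi$. Then $g$ has such a representation with all $u_l\in\mathcal P$.*

**Proof:** We may assume that $g\ne0$. Call $u\in\mathcal E$ *good* on a set if $u\ne0$ and $u$ has positive corners at every point of the set. At $0<\xi<\infty$, this means $u(\xi)>0$. The points at which $u$ is good form an open subset of $[0,\infty]$.

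By compactness, $[0,\infty]$ can be divided into finitely many closed intervals, on each of which some representation has only good coefficients. By (O) and induction, it suffices to merge a representation that is good on $[0,a]$ with one that is good on $[a,b]$, where $0<a<b\le\infty$.

*Step 1 (perturbations).* Let $W_\ell(t)=(e^{-t}(1-e^{-t}))^\ell$ for an integer $\ell\ge1$. This function is good everywhere. Let $u$ be good on a closed interval $J$ of positive length. For every large $\ell$, there is $\epsilon>0$ such that $u\ge2\epsilon W_\ell$ on $J$.

We claim that $u+w$ is good on $J$ whenever $w\in\mathcal E$ and $|w|\le\epsilon W_\ell$ on $J$. At finite points, including $0$, this follows from $u+w\ge\epsilon W_\ell$. If $\infty\in J$, then $w=O(e^{-\ell t})$, so its Laplace transform has no pole with real part above $-\ell$. For large $\ell$, the corner of $u$ at $\infty$ is therefore unchanged.

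*Step 2 (common vectors).* Let $g=\sum_lu_lf_l$ be good on $[0,a]$, and let $g=\sum_kv_kf'_k$ be good on $[a,b]$. Since both sums agree at $t=a$,

$$g=\sum_l\big(u_l-\eta\,u_l(a)W_\ell\big)f_l+\sum_k\eta\,v_k(a)W_\ell\,f'_k .$$

Here $v_k(a)>0$. By Step 1, all these coefficients are good on $[0,a]$ for large $\ell$ and small $\eta>0$. The symmetric construction works on $[a,b]$. After renaming, we thus have

$$g=\sum_lu_lf_l=\sum_lv_lf_l$$

with the same vectors $f_l$, where each $u_l$ is good on $[0,a]$ and each $v_l$ is good on $[a,b]$.

*Step 3 (interpolation).* Choose $0<\delta<\min(a,b-a)$ such that all $u_l$ and $v_l$ are positive on $[a-\delta,a+\delta]$. With $z=e^{-t}$ and $\theta=e^{-a}$, define

$$\phi_n(t)=\sum_{n\theta\le k\le n}\binom nkz^k(1-z)^{n-k},\qquad \psi(t)=\Big(\frac z\theta\Big)^{\theta}\Big(\frac{1-z}{1-\theta}\Big)^{1-\theta}.$$

Then $\phi_n\in\mathcal E$ and $0\le\phi_n\le1$. The Chernoff bound for the binomial distribution gives $\phi_n\le\psi^n$ for $t\ge a$, and $1-\phi_n\le\psi^n$ for $t\le a$.

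The function $\psi$ is bounded by a constant below one on $|t-a|\ge\delta$, and $\psi\le2(z(1-z))^{\min(\theta,1-\theta)}$ everywhere. Also, $u_l-v_l$ grows at most exponentially. Hence, for each fixed $\ell$,

$$\sup_{t>0,\ |t-a|\ge\delta}\ \frac{\psi(t)^n\,|u_l(t)-v_l(t)|}{W_\ell(t)}\longrightarrow0\qquad\text{as }n\to\infty. \tag{9}$$

Set $w_l=\phi_nu_l+(1-\phi_n)v_l\in\mathcal E$. Then $g=\sum_lw_lf_l$ exactly. On $[a-\delta,a+\delta]$, each $w_l$ is a convex combination of positive numbers. It differs from $u_l$ on $[0,a-\delta]$, and from $v_l$ on $[a+\delta,b]$, by at most $\psi^n|u_l-v_l|$. By (9) and Step 1, all $w_l$ are good on $[0,b]$ for large $n$. ■

Finally, let $g\in\mathcal E_d$ have positive corners at every location. We show by induction on $i$ that, for all $\xi_{i+1},\dots,\xi_d$, the function $g$ is a sum of products whose first $i$ factors lie in $\mathcal P$ and whose $l$th factor has positive corners at $\xi_l$ for every $l>i$.

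The case $i=0$ is Lemma 2. For the step from $i$ to $i+1$, fix $\xi_{i+2},\dots,\xi_d$. Let $\mathcal C$ be the cone generated by the products of the stated kind in the variables other than $t_{i+1}$. The induction hypothesis holds for every $\xi_{i+1}$, so Lemma 3 applies in the variable $t_{i+1}$ and gives the claim for $i+1$. The case $i=d$ states that $g\in\mathcal P_d$, which completes the proof of Theorem 1. ■
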